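\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight Bounds on the Central-Cloud Difference in Hierarchical Federated Learning with Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated learning (HFL), vehicles average their models frequently at edge servers and occasionally at a cloud server. For smooth convex losses, Chen et al.\ bounded the distance between the cloud model and centralized gradient descent by an expression that is exponential in the cloud period. We determine the worst case of this distance for every learning rate up to the inverse smoothness constant. In terms of their heterogeneity parameters, we give a closed form that holds under arbitrary mobility, is optimal within a factor of two, and becomes exact for small learning rates. In terms of root-mean-square heterogeneity and a mixing coefficient of the traffic, we give upper and lower bounds that match up to absolute constants over any number of cloud epochs. The distance grows at most as the square root of the training time, and mobility can reduce its worst case by the square root of the number of edge aggregations per epoch.
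\end{abstract}

\section{Introduction}

Federated learning allows vehicles to train a common model without uploading their data \cite{mcmahan}. Hierarchical federated learning (HFL) places edge servers between the vehicles and the cloud, so that most aggregations use short links \cite{liu}. Each vehicle takes $\tau_l$ gradient steps between edge aggregations, and every $\tau_e$-th aggregation is global. Two features of vehicular networks govern how well this works.

The first is data heterogeneity. Wang et al.\ \cite{wang19} measured its effect by the distance between the federated model and a virtual model trained on the pooled data, and Liu et al.\ \cite{liu} carried this analysis over to HFL. Both bounds are exponential in the aggregation period. Polynomial guarantees are known for the loss or the average gradient norm, in static HFL \cite{wang22}, over changing topologies \cite{koloskova}, and, with lower bounds, for local SGD \cite{woodworth,glasgow,patel}. These guarantees do not determine how far the trained model can be from the centrally trained one.

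The second is mobility. It is analyzed as a source of degradation in \cite{feng,dong}. Chen et al.\ \cite{chen23} argued that it also helps, by mixing the data of different edges. Their main theorem bounds the above distance, which they call the central-cloud difference, in terms of a local gradient difference $\delta$ and time-varying edge gradient differences $\Delta^{[j]}$. Their later study of Markov mobility \cite{chen24} rests on the same bound, and we know of no sharper one for mobile vehicles. It contains the factor $(1+\eta\beta)^{\tau_l\tau_e}$, where $\eta$ is the learning rate and $\beta$ the smoothness constant. It also comes without a lower bound, so it cannot tell how much mobility really gains.

We determine the worst-case central-cloud difference under the assumptions of \cite{chen23}, for all $\eta\le1/\beta$. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{th1} gives a closed-form bound in $\delta$ and $\Delta^{[j]}$ that never exceeds $\eta\tau_l\tau_e\delta$. For every value of the parameters it is optimal within a factor of two, and the factor tends to one as $\eta\beta\tau_l\tau_e\to0$. It also shows that the formula in \cite{chen23,chen24} needs correction (Remark~\ref{rem}).
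\item Theorem~\ref{th2} shows that after $T$ steps the worst case is, up to absolute constants,
\[
\bar\delta\,\Psi(\tau_l-1)+\bar\Delta\,\Psi(B\tau_l),\qquad
\Psi(b)=\eta\min\{b\eta\beta T,\ b\sqrt{\eta\beta T},\ \sqrt{bT}\}.
\]
Here $\bar\delta$ and $\bar\Delta$ are root-mean-square gradient differences, and $B\in[1,\tau_e-1]$ is the mixing time of the traffic.
\end{itemize}

Several of our tools come from elsewhere. Nonexpansiveness of gradient steps is used to avoid exponential growth in \cite{hardt}, and monotonicity of subgradients gives square-root growth in \cite{bassily}. The shifted sequence in Lemma~\ref{energy} is in the spirit of perturbed iterates \cite{mania}. Piecewise quadratic losses create bias in the lower bounds of \cite{woodworth,glasgow}. Adjoint recursions and clock variables are standard in control theory.

Section~\ref{sys} sets up the model. Section~\ref{conv} proves the upper and lower bounds, Section~\ref{num} evaluates them, and Section~\ref{concl} concludes.

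\section{HFL Systems}\label{sys}

There are $M$ vehicles. Vehicle $m$ has a loss $f_m:\mathbb R^d\to\mathbb R$ and a weight $\alpha_m>0$, its share of the data, with $\sum_m\alpha_m=1$. The global loss is $F=\sum_m\alpha_mf_m$. We write $|\cdot|$ for the Euclidean norm, $a_\pm=\max\{\pm a,0\}$, and $0^0=1$.

A \emph{field} $x=(x(m))_{m=1}^M$ assigns a vector to each vehicle, and a single vector is identified with a constant field. We use
\[
\ip xy=\sum_m\alpha_mx(m)^\top y(m),\quad \|x\|=\ip xx^{1/2},\quad
\|x\|_1=\sum_m\alpha_m|x(m)|,\quad \|x\|_\infty=\max_m|x(m)|.
\]
The global average is $Jx=\sum_m\alpha_mx(m)$.

\subsection{Mob-HierFAVG}
We study the algorithm of \cite{chen23} with full local gradients, as in the proofs given there. Fix integers $\tau_l\ge1$, $\tau_e\ge2$ and $K\ge1$. A \emph{round} has $\tau_l$ steps, a \emph{cloud epoch} has $H=\tau_l\tau_e$ steps, and training lasts $T=KH$ steps.

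At the end of round $j$, the edge servers partition the vehicles into sets $\mathcal E_n^{[j]}$ of total weights $\theta_n^{[j]}$. Empty sets are ignored. If $\tau_e\nmid j$, let $P_j$ replace each entry of a field by the weighted average over its set. If $\tau_e\mid j$, including $j=0$, let $P_j=J$. Each $P_j$ is an orthogonal projection, is nonexpansive in $\|\cdot\|_\infty$, and satisfies $P_jJ=JP_j=J$.

Put $W_t=P_{t/\tau_l}$ if $\tau_l\mid t$, and $W_t=I$ otherwise. From a common initial model $w_0$, the vehicle models evolve as
\[
w_{t+1}=W_{t+1}\big(w_t(m)-\eta\nabla f_m(w_t(m))\big)_{m=1}^M .
\]

\subsection{Mobility}
The sequence of partitions is called the \emph{trace}. It is arbitrary, so our upper bounds hold on every sample path of any mobility model. Its \emph{mixing coefficient} and \emph{mixing time} are
\[
\lambda=\max_{1\le j\le K\tau_e}\|P_jP_{j-1}-J\|\in[0,1],\qquad B=\sum_{i=0}^{\tau_e-2}\lambda^i .
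\]
The value $\lambda=1$ is allowed and covers static vehicles. Since $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$,
\begin{equation}\label{B}
1\le B\le\min\{\tau_e-1,(1-\lambda)^{-1}\}\le 2B .
\end{equation}

\section{Convergence Analysis}\label{conv}

\subsection{Definitions}
\begin{defi}
For $\tau_e\nmid j$, let $F_n^{[j]}$ be the weighted average of the losses in $\mathcal E_n^{[j]}$. Put
\[
\delta_m=\sup_w|\nabla f_m(w)-\nabla F(w)|,\qquad
\Delta_n^{[j]}=\sup_w|\nabla F_n^{[j]}(w)-\nabla F(w)| .
\]
The mean gradient differences of \cite{chen23} and their root-mean-square versions are given by
\[
\delta=\sum_m\alpha_m\delta_m,\quad \Delta^{[j]}=\sum_n\theta_n^{[j]}\Delta_n^{[j]},\quad
\bar\delta^2=\sum_m\alpha_m\delta_m^2,\quad \bar\Delta^2=\max_{\tau_e\nmid j}\sum_n\theta_n^{[j]}(\Delta_n^{[j]})^2 .
\]
We set $\Delta^{[j]}=0$ when $\tau_e\mid j$.
\end{defi}
Jensen's inequality gives $\Delta^{[j]}\le\delta$ and $\bar\Delta\le\bar\delta$. Our bounds are nondecreasing in these quantities and in $\lambda$, so upper estimates may be substituted for them.

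\begin{defi}
Let $\Gamma(w)=w-\eta\nabla F(w)$, and let $v_t=\Gamma^t(w_0)$ be the centralized model. The central-cloud difference after $K$ epochs is $D_K=|w_T-v_T|$.
\end{defi}
The theorem of \cite{chen23} concerns $D_1$. Every epoch starts from a common model, so a bound on $D_1$ gives, after shifting indices, a bound $U_k$ on $|w_{kH}-\Gamma^H(w_{(k-1)H})|$ for each $k$.

We use the fields
\[
x_t=w_t-v_t,\qquad g_t(m)=\nabla f_m(w_t(m))-\nabla f_m(v_t),\qquad h_t(m)=\nabla f_m(v_t)-\nabla F(v_t).
\]
They satisfy $x_0=0$ and, for all $t$ and $j$,
\begin{gather}
x_{t+1}=W_{t+1}(x_t-\eta g_t-\eta h_t),\label{rec}\\
Jh_t=0,\quad \|h_t\|_1\le\delta,\quad \|h_t\|\le\bar\delta,\quad \|P_jh_t\|_1\le\Delta^{[j]},\quad \|P_jh_t\|\le\bar\Delta .\label{h}
\end{gather}

\subsection{Convergence under Arbitrary Mobility}
\begin{assu}\label{as}
Every $f_m$ is convex, $\beta$-smooth, and $\rho$-Lipschitz for some finite $\rho$. The learning rate satisfies $\gamma:=\eta\beta\in(0,1]$.
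\end{assu}
This assumption is in force throughout, and we write $q=1-\gamma/2$. A convex $\beta$-smooth function $f$ satisfies \cite[Thm.~2.1.5]{nesterov}
\begin{equation}\label{coco}
(\nabla f(w)-\nabla f(w'))^\top(w-w')\ge\beta^{-1}|\nabla f(w)-\nabla f(w')|^2 .
\end{equation}
In particular, gradient steps on $f_m$ and on $F$ are nonexpansive. We first record how $D_K$ controls the loss.

\begin{prop}\label{loss}
We have $D_K\le\sum_{k=1}^KU_k$. If $w^*$ minimizes $F$ and $R=|w_0-w^*|$, then
\[
F(w_T)-F(w^*)\le\min\Big\{\frac{R^2}{2\eta T}+\rho D_K,\ \frac{R^2}{\eta T}+\beta D_K^2\Big\}.
\]
\end{prop}
\begin{proof}
Nonexpansiveness of $\Gamma^H$ gives $D_k\le U_k+D_{k-1}$, with $D_0=0$. The classical guarantee for gradient descent with $\eta\le1/\beta$ is $F(v_T)-F(w^*)\le R^2/(2\eta T)$. Lipschitz continuity then gives the first bound. The second follows from $F(w_T)\le F(v_T)+|\nabla F(v_T)|^2/(2\beta)+\beta D_K^2$ and $|\nabla F(v_T)|^2\le2\beta(F(v_T)-F(w^*))$.
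\end{proof}

To bound $D_K$, we propagate the direction of the final error backwards in time.

\begin{lemma}\label{adj}
There are a unit vector $e$ and operators $A_t$, acting on each vehicle's entry by a symmetric matrix with eigenvalues in $[0,\beta]$, with the following property. If
\[
y_{T-1}=e,\qquad c_t=\eta A_ty_t,\qquad y_{t-1}=W_t(y_t-c_t)\quad(0\le t<T),
\]
then
\[
D_K=-\eta\sum_{t=0}^{T-1}\ip{y_t}{h_t},\qquad \|y_t\|_\infty\le1,\qquad \|c_t\|_\infty\le\gamma,\qquad \sum_{t=0}^{T-1}\|c_t\|^2\le\gamma .
\]
\end{lemma}
\begin{proof}
For $g=g_t(m)$ and $x=x_t(m)$, take the matrix $gg^\top/(g^\top x)$, or zero if $g=0$. Its eigenvalues lie in $[0,\beta]$ by \eqref{coco}, and $A_tx_t=g_t$. The field $x_T$ is constant, so we can choose $e$ with $\ip e{x_T}=D_K$. Since $y_t=W_{t+1}y_t$ and $x_t=W_tx_t$, \eqref{rec} gives
\[
\ip{y_t}{x_{t+1}}=\ip{y_t-c_t}{x_t}-\eta\ip{y_t}{h_t}=\ip{y_{t-1}}{x_t}-\eta\ip{y_t}{h_t}.
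\]
Summation proves the identity. Both $W_t$ and $I-\eta A_t$ are nonexpansive in $\|\cdot\|_\infty$, which gives the next two claims. Finally, $\ip{y_t}{c_t}\ge\|c_t\|^2/\gamma$, so
\[
\|y_{t-1}\|^2\le\|y_t\|^2-(2/\gamma-1)\|c_t\|^2\le\|y_t\|^2-\|c_t\|^2/\gamma .
\]
This telescopes to the last claim.
\end{proof}

The first upper and lower bounds are values of a single function. With $n_j=\tau_l(\tau_e-j)$, define for $a\in[0,1]$
\begin{equation}\label{V}
V(a)=\eta\sum_{j=1}^{\tau_e}\sum_{i=0}^{\tau_l-1}\Big[\big(1-(1-a)^i\big)\delta+(1-a)^i\big(1-(1-a)^{n_j}\big)\Delta^{[j]}\Big].
\end{equation}

\begin{lemma}\label{low1}
Let $\delta>0$ and $\Delta^{[1]},\dots,\Delta^{[\tau_e-1]}\in[0,\delta]$. There are one-dimensional instances with two edge servers and exactly these gradient differences for which $D_1$ is arbitrarily close to $V(\gamma)/2$.
\end{lemma}
\begin{proof}
Choose finitely many positive numbers $\mu_k$ with sum $\delta/2$ such that every $\Delta^{[j]}/2$ is the sum of a subset of them. For $\epsilon\in(0,1)$, use the following vehicles, each with a slope $\sigma_m$:
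\begin{itemize}
\item two heavy vehicles of weight $(1-\epsilon)/2$ and slope $0$;
\item for each $k$, a positive vehicle of weight $\epsilon\mu_k/\delta$ and slope $\delta/\epsilon$;
\item one negative vehicle of weight $\epsilon/2$ and slope $-\delta/\epsilon$.
\end{itemize}
Let $f_m(w)=\varphi(w)-\sigma_mw$, where $\varphi'(w)=\beta\min\{w_+,\eta H\delta/\epsilon\}$, and let $w_0=0$. Assumption~\ref{as} holds, $F=\varphi$, and $v_t=0$. No iterate exceeds $\eta H\delta/\epsilon$, so a local step is $w\mapsto w-\gamma w_++\eta\sigma_m$.

At the end of round $j$, edge 1 holds the first heavy vehicle and positive vehicles with $\sum\mu_k=\Delta^{[j]}/2$. Edge 2 holds all the others. The sums of $\alpha_m\sigma_m$ over the two edges are $\pm\Delta^{[j]}/2$, and $\sum_m\alpha_m|\sigma_m|=\delta$. So the gradient differences are as required.

Put $p=1-\gamma$ and $s=\sum_{i=0}^{\tau_l-1}p^i\le\tau_l$. We claim that, as $\epsilon\to0$, the two edge averages after round $j$ converge to $2a_j$ and $2a_j'$, where $a_0=a_0'=0$ and
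\[
a_j=p^{\tau_l}a_{j-1}+\tfrac\eta2s\Delta^{[j]}\ge0,\qquad
a_j'=a_{j-1}'+\tfrac\eta2s(\delta-\Delta^{[j]})-\tfrac\eta2\tau_l\delta\le0 .
\]
Assume this for $j-1$. In the limit, round $j$ multiplies the first heavy model by $p^{\tau_l}$ and leaves the second unchanged. For any other vehicle, $\hat w=\epsilon w/\delta$ starts the round at $o(1)$ and follows $\hat w\mapsto\hat w-\gamma\hat w_+\pm\eta$. Its weighted model $\alpha_mw$ therefore tends to $\eta s\mu_k$ for a positive vehicle and to $-\eta\tau_l\delta/2$ for the negative one. Both edge weights tend to $1/2$, which proves the claim.

The cloud model tends to
\[
a_{\tau_e}+a'_{\tau_e}=-\frac\eta2\Big[\tau_e(\tau_l-s)\delta+s\sum_j(1-p^{n_j})\Delta^{[j]}\Big]=-\frac12V(\gamma).\qedhere
\]
\end{proof}

\begin{theorem}\label{th1}
For every trace, $D_1\le V(\gamma/2)$. Moreover, for all $\gamma,\tau_l,\tau_e$ and all $0\le\Delta^{[j]}\le\delta$, the supremum over instances with these parameters satisfies
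\[
\frac{1+q^H}{2}\,V(\gamma/2)\ \le\ \frac12V(\gamma)\ \le\ \sup D_1\ \le\ V(\gamma/2).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{adj} with $K=1$. Write $I-\eta A_t=qI+(1-q)R_t$, where $R_t=I-2A_t/\beta$ is nonexpansive in $\|\cdot\|_\infty$. Then $\|y_{t-1}-qW_ty_t\|_\infty\le1-q$.

Let $b_j=y_{j\tau_l-1}$, and let $t=j\tau_l-1-i$ with $0\le i<\tau_l$. No aggregation occurs inside a round, and every aggregation fixes $e$. Backward induction therefore gives
\[
\|y_t-q^ib_j\|_\infty\le1-q^i,\qquad \|b_j-q^{n_j}e\|_\infty\le1-q^{n_j}.
\]
Since $b_j=P_jb_j$ and $Jh_t=0$,
\[
\ip{y_t}{h_t}=\ip{y_t-q^ib_j}{h_t}+q^i\ip{b_j-q^{n_j}e}{P_jh_t}.
\]
By \eqref{h}, its absolute value is at most $(1-q^i)\delta+q^i(1-q^{n_j})\Delta^{[j]}$. Summing over $i$ and $j$ gives $D_1\le V(\gamma/2)$.

The middle inequality is Lemma~\ref{low1}. For the first, rewrite the bracket in \eqref{V} as
\begin{equation}\label{split}
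\big(1-(1-a)^i\big)(\delta-\Delta^{[j]})+\big(1-(1-a)^{i+n_j}\big)\Delta^{[j]},
\end{equation}
and use $1-(1-\gamma)^n\ge1-q^{2n}\ge(1+q^H)(1-q^n)$ for $0\le n\le H$.
\end{proof}

In particular, $D_1\le\eta H\delta$, and
\[
D_1\le\frac{\eta^2\beta}{2}\Big[\frac{\tau_e\tau_l(\tau_l-1)}2\,\delta+\tau_l^2\sum_{j=1}^{\tau_e-1}(\tau_e-j)\Delta^{[j]}\Big].
\]
The last bound is asymptotically exact as $\gamma H\to0$. Edge imbalance costs most at the beginning of an epoch, because the disagreement it creates then has the longest time to act.

\begin{remark}\label{rem}
In our notation, the bound stated in \cite[Thm.~1]{chen23} and \cite[Thm.~2]{chen24} is
\begin{equation}\label{old}
r_H-\eta\tau_l\sum_{j=1}^{\tau_e-1}j(\delta-\Delta^{[j]}),\qquad r_H=\frac\delta\beta\big[(1+\gamma)^H-1\big]-\eta H\delta .
\end{equation}
Since $r_H=O(\eta^2)$, this is negative for small $\eta$ whenever some $\Delta^{[j]}$ in the sum is below $\delta$. The derivation in \cite{chen23} leads to the coefficient $\eta\gamma\tau_l$ in place of $\eta\tau_l$, so consider that version.

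For $\tau_l\ge2$ it is implied by Theorem~\ref{th1}. Indeed, both the subtracted term and, by \eqref{split}, $V(\gamma/2)$ are at most $\eta\gamma\delta H(H-1)/4\le r_H/2$. For $\tau_l=1$ it can still fail. With $\tau_e=4$ and $(\Delta^{[1]},\Delta^{[2]},\Delta^{[3]})=(\delta,0,0)$, it equals $\eta\gamma\delta+O(\eta^3)$, while Lemma~\ref{low1} gives $\frac32\eta\gamma\delta+O(\eta^3)$.
\end{remark}

\subsection{Convergence in Terms of the Mixing Time}
In Lemma~\ref{low1}, all heterogeneity sits on very light vehicles, and almost no weight changes edge. The parameters $\bar\delta$, $\bar\Delta$ and $\lambda$ detect both features, and they lead to slower growth.

\begin{lemma}\label{drift}
$D_K\le\eta\big[(\tau_l-1)\bar\delta+B\tau_l\bar\Delta\big]\min\{\gamma T,\sqrt{\gamma T}\}$.
\end{lemma}
\begin{proof}
Let $z_0=0$ and $z_{t+1}=W_{t+1}(z_t-\eta h_t)$. Then $Jz_t=0$, so $z_t=0$ after every cloud aggregation. As in Lemma~\ref{adj},
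\[
\ip{y_t}{z_{t+1}}=\ip{y_{t-1}}{z_t}+\ip{c_t}{z_t}-\eta\ip{y_t}{h_t}.
\]
Summing gives $D_K=-\sum_t\ip{c_t}{z_t}$. By Lemma~\ref{adj} and the Cauchy--Schwarz inequality, $\sum_t\|c_t\|\le\min\{\gamma T,\sqrt{\gamma T}\}$.

The field $z_{(j-1)\tau_l}$ has mean zero and is fixed by $P_{j-1}$. Hence $\|z_{j\tau_l}\|\le\lambda\|z_{(j-1)\tau_l}\|+\eta\tau_l\bar\Delta$. Iterating from the last cloud aggregation gives $\|z_{j\tau_l}\|\le\eta B\tau_l\bar\Delta$. Inside a round, the norm grows by at most $\eta(\tau_l-1)\bar\delta$.
\end{proof}

This estimate can be improved when $\gamma B\tau_l>1$. To do so, we account for the squared distance that each aggregation removes. Put
\[
X_j=x_{j\tau_l},\quad S_j=\|(I-J)X_j\|,\quad \omega=\eta\tau_l\bar\Delta,\quad
\nu^2=\eta^2(\tau_l-1)^2\bar\delta^2\min\{1,\gamma\tau_l\}.
\]

\begin{lemma}\label{energy}
For every round $j$,
\[
\|X_j\|^2+\frac{1-\lambda}{10}S_j^2\le\|X_{j-1}\|^2+6\nu^2+\omega^2+2\omega(S_{j-1}+S_j).
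\]
\end{lemma}
\begin{proof}
In this proof, time is counted from the start of round $j$, so $x_0=X_{j-1}$, and $x_{\tau_l}$ denotes the field just before aggregation. We first construct fields $u$ and $r=P_{j-1}r$ such that
\begin{gather}
J(X_j-P_ju)=0,\qquad \|X_j-P_ju\|\le\omega,\label{c1}\\
\|u\|^2+\tfrac12\|u-r\|^2\le\|X_{j-1}\|^2+6\nu^2+2\omega S_{j-1}.\label{c2}
\end{gather}

\emph{Case $\gamma\tau_l\le1$.} Let $u_i=x_i+\eta\sum_{k<i}h_k$. Then $u_{i+1}=u_i-\eta g_i$ and $\|u_i-x_i\|\le\eta i\bar\delta$. By \eqref{coco},
\[
\|u_{i+1}\|^2\le\|u_i\|^2-\frac1\gamma\|\eta g_i\|^2+2\eta i\bar\delta\|\eta g_i\|
\le\|u_i\|^2-\frac1{2\gamma}\|\eta g_i\|^2+2\gamma(\eta i\bar\delta)^2 .
\]
Take $u=u_{\tau_l}$ and $r=x_0$. Since $\|u-r\|^2\le\tau_l\sum_i\|\eta g_i\|^2\le\gamma^{-1}\sum_i\|\eta g_i\|^2$, summing over $i<\tau_l$ gives \eqref{c2}. Also $X_j-P_ju=-\eta\sum_iP_jh_i$, which gives \eqref{c1}.

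\emph{Case $\gamma\tau_l>1$.} Here $\tau_l\ge2$. Let $r_i(m)=\Gamma^i(w_0(m))-v_i$. Vehicles that start the round together have the same entry, so $r_i=P_{j-1}r_i$. The map $\Gamma$ does not increase pairwise distances, and a variance is half the mean squared pairwise distance. Hence $\|(I-J)r_i\|\le S_{j-1}$. A local step of vehicle $m$ differs from $\Gamma$ by at most $\eta\delta_m$, so $\|x_i-r_i\|\le\eta i\bar\delta$. Using $\ip{h_i}{r_{i+1}}=\ip{P_{j-1}h_i}{(I-J)r_{i+1}}$ and $\|h_i\|\le\bar\delta$, we obtain
\begin{align*}
\|x_{i+1}\|^2&=\|x_i-\eta g_i\|^2-2\eta\ip{h_i}{x_{i+1}}-\eta^2\|h_i\|^2\\
&\le\|x_i\|^2+2\eta\bar\Delta S_{j-1}+\eta^2\big(2(i+1)\bar\delta\|h_i\|-\|h_i\|^2\big)\\
&\le\|x_i\|^2+2\eta\bar\Delta S_{j-1}+(2i+1)\eta^2\bar\delta^2 .
\end{align*}
Take $u=x_{\tau_l}$ and $r=r_{\tau_l}$. Then $X_j=P_ju$, so \eqref{c1} holds. Summation gives \eqref{c2}, because $\frac32\tau_l^2\le6(\tau_l-1)^2$.

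\emph{Aggregation.} By \eqref{c1},
\begin{equation}\label{c3}
\|X_j\|^2\le\|P_ju\|^2+2\ip{X_j}{X_j-P_ju}\le\|u\|^2-\|(I-P_j)u\|^2+2\omega S_j .
\end{equation}
Since $r=P_{j-1}r$, we have $\|(P_j-J)r\|\le\lambda\|(I-J)r\|$. By Pythagoras' theorem, $\sqrt{1-\lambda}\,\|(I-J)r\|\le\|(I-P_j)r\|$. Also $S_j\le\|(I-J)r\|+\|u-r\|+\omega$ by \eqref{c1}. Therefore
\[
\sqrt{1-\lambda}\,S_j\le\|(I-P_j)u\|+2\|u-r\|+\omega,
\]
and the Cauchy--Schwarz inequality gives
\[
\frac{1-\lambda}{10}S_j^2\le\|(I-P_j)u\|^2+\tfrac12\|u-r\|^2+\omega^2 .
\]
Add this to \eqref{c3} and apply \eqref{c2}.
\end{proof}

\begin{lemma}\label{sum}
$D_K^2\le K\tau_e(12\nu^2+81B\omega^2)$.
\end{lemma}
\begin{proof}
Put $C=6\nu^2+\omega^2$. Summing Lemma~\ref{energy} and using $X_0=0$ gives
\[
D_K^2\le\sum_{j=1}^{K\tau_e}\Big(C+4\omega S_j-\frac{1-\lambda}{10}S_j^2\Big).
\]
Let $n=\tau_e-1$. If $(1-\lambda)^{-1}\le n$, maximizing over $S_j$ and using \eqref{B} bounds each summand by $C+40\omega^2/(1-\lambda)\le C+80B\omega^2$.

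Otherwise $n\le2B$. The quantity $S_j=\|(I-J)w_{j\tau_l}\|$ does not depend on the centralized model. We may thus bound it by applying Lemma~\ref{energy} to its epoch alone, with $v$ restarted from the cloud model. Let $S$ be the largest $S_j$ in that epoch. Since $S_j\le\|X_j\|$, and $S_j$ vanishes at the end of the epoch, we get $S^2\le n(C+4\omega S)$. Hence $S\le4n\omega+\sqrt{nC}$ and $4\omega S\le20n\omega^2+C$. Each summand is then at most $2C+40B\omega^2$.

As $B\ge1$, the claim follows in both cases.
\end{proof}

For the lower bound, we let errors accumulate along orthogonal directions during successive time intervals. An extra coordinate keeps time, so that the losses themselves are fixed.

\begin{lemma}\label{low2}
Fix weights, a trace, and a scalar field $\sigma$ with $J\sigma=0$. For an interval $\mathcal I\subseteq\{0,\dots,T-1\}$, let
\[
z_0^{\mathcal I}=0,\qquad z_{t+1}^{\mathcal I}=W_{t+1}\big(z_t^{\mathcal I}+\eta\sigma\mathbf 1\{t\in\mathcal I\}\big).
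\]
Suppose there are $n$ disjoint intervals, called blocks, and numbers $\ell,\zeta>0$ with the following property. Whenever $\mathcal I$ begins and ends with a block, every block in $\mathcal I$ has at least $\ell$ steps $t$ with $\|z_t^{\mathcal I}\|_1\ge\zeta$. Then there are losses satisfying Assumption~\ref{as} and an initial model for which $\bar\delta\le\|\sigma\|$, $\bar\Delta\le\max_j\|P_j\sigma\|$, and
\[
D_K\ge\frac\zeta{11}\min\{\gamma\ell n,\sqrt{\gamma\ell n},\sqrt n\}.
\]
\end{lemma}
\begin{proof}
\emph{One coordinate.} Let $\mathcal I$ span $n'$ consecutive blocks, and consider the scalar recursion
\begin{equation}\label{ideal}
u_0=0,\qquad u_{t+1}=W_{t+1}\big(u_t-\tfrac\gamma2(u_t)_++\eta\sigma\mathbf 1\{t\in\mathcal I\}\big).
\end{equation}
Averaging preserves order, so $u_t\le z_t^{\mathcal I}$ entrywise. As $Jz_t^{\mathcal I}=0$, it follows that $J(u_t)_-\ge\frac12\|z_t^{\mathcal I}\|_1$. The number $a_t=-Ju_t$ satisfies
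\[
a_{t+1}=a_t+\tfrac\gamma2J(u_t)_+=qa_t+(1-q)J(u_t)_- .
\]
Thus $a_t$ never decreases, and $a_{t+1}\ge qa_t+(1-q)\zeta/2$ at no fewer than $\ell n'$ steps. Since $1-e^{-1/2}>0.39$,
\[
a_T\ge\tfrac\zeta2(1-q^{\ell n'})\ge0.195\,\zeta\min\{1,\gamma\ell n'\}.
\]

\emph{Several coordinates.} Take $n'=n$ if $\gamma\ell n\le1$, and $n'=\lceil1/(\gamma\ell)\rceil\le n$ otherwise. Form $\kappa=\lfloor n/n'\rfloor$ disjoint intervals $\mathcal I_1,\dots,\mathcal I_\kappa$, each spanning $n'$ blocks, and run \eqref{ideal} with $\mathcal I_k$ in coordinate $k$. In the first case $\kappa=1$. In the second, $\kappa\ge n/(2n')\ge\frac14\min\{n,\gamma\ell n\}$. In both cases the final average has norm at least
\begin{equation}\label{slack}
0.0975\,\zeta\min\{\gamma\ell n,\sqrt{\gamma\ell n},\sqrt n\}.
\end{equation}

\emph{Fixed losses.} Write $w=(u,s)\in\mathbb R^\kappa\times\mathbb R$. Fix $\mu\in(0,\beta/4)$ and put $s_t=(1-\eta\mu)^t$. Let $e_t$ be the $k$-th unit vector if $t\in\mathcal I_k$, and zero if $t$ lies in none of the intervals.

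There is a smooth function $\psi$, supported in $\{|w|\le2\}$, with $|\nabla\psi|\le1$ and with $\psi(u,s)=e_t^\top u$ near $(0,s_t)$ for each $t<T$. To obtain it, clip $e_t^\top u$ between $\pm(\varrho-|w-(0,s_t)|)_+$. For small $\varrho$ these functions are $1$-Lipschitz and have disjoint supports. Add them and convolve with a narrow symmetric mollifier.

Let $Q(w)=|w|^2/2$ for $|w|\le3$, and $Q(w)=3|w|-9/2$ otherwise. For $L>0$ and $\varphi'(a)=\frac\beta2\min\{a_+,L\}$, define
\[
F(w)=\sum_{k=1}^\kappa\varphi(u^{(k)})+\mu L^2Q(w/L),\qquad f_m(w)=F(w)-\sigma(m)L\psi(w/L).
\]
These losses are Lipschitz, average to $F$, and satisfy the stated bounds on $\bar\delta$ and $\bar\Delta$. For large $L$, the last term of $f_m$ has Hessian norm at most $\mu$. It is supported where the $Q$ term has Hessian $\mu I$. Hence $f_m$ is convex and $(\beta/2+2\mu)$-smooth, and Assumption~\ref{as} holds.

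Start at $w_0=(0,L)$, so that $v_t=(0,Ls_t)$. For large $L$, induction on $t$ shows that every vehicle has last coordinate $Ls_t$ and satisfies $|u|\le\eta t\|\sigma\|_\infty$. Indeed, $w/L$ then lies where $\nabla\psi=(e_t,0)$. A local step therefore multiplies the last coordinate by $1-\eta\mu$ and maps
\[
u\mapsto u-\tfrac\gamma2u_+-\eta\mu u+\eta\sigma(m)e_t .
\]
This recursion does not involve $L$, and it tends to \eqref{ideal} in each coordinate as $\mu\to0$. Since $T$ is finite and $0.0975>1/11$, the claim follows from \eqref{slack} by taking $\mu$ small and then $L$ large.
\end{proof}

\begin{theorem}\label{th2}
Let
\[
\Phi=\bar\delta\,\Psi(\tau_l-1)+\bar\Delta\,\Psi(B\tau_l),\qquad
\Psi(b)=\eta\min\{b\gamma T,\ b\sqrt{\gamma T},\ \sqrt{bT}\}.
\]
For every trace, $D_K\le9\Phi$. Conversely, let $\gamma,\tau_l,\tau_e,K$, $\lambda\in[0,1]$ and $0\le\bar\Delta\le\bar\delta$ be given. There is an instance with at most four vehicles and two edge servers, whose mixing coefficient and root-mean-square gradient differences are at most the given values, such that $D_K\ge\Phi/323$.
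\end{theorem}
\begin{proof}
\emph{Upper bound.} Suppose that $\gamma B\tau_l\le1$. Both arguments $b$ of $\Psi$ then satisfy $b\sqrt{\gamma T}\le\sqrt{bT}$, and Lemma~\ref{drift} gives $D_K\le\Phi$. If $\gamma B\tau_l>1$, then $\gamma T>1$, and
\[
K\tau_e\nu^2\le\bar\delta^2\Psi(\tau_l-1)^2,\qquad K\tau_eB\omega^2=\bar\Delta^2\Psi(B\tau_l)^2 .
\]
Lemma~\ref{sum} now gives $D_K\le9\Phi$.

\emph{Lower bound.} If $\ell n\ge T/4$, $n\ge T/(4b)$ and $\zeta=\eta ba$, then Lemma~\ref{low2} yields
\begin{equation}\label{use}
D_K\ge a\Psi(b)/44 .
\end{equation}
We apply this to each nonzero term of $\Phi$.

For the first term, $\tau_l\ge2$. Place two vehicles of weight $1/2$ on the same edge, with $\sigma=\pm\bar\delta$. Then $P_j=J$, so the mixing coefficient and the edge gradient differences vanish. Take the $n=T/\tau_l$ rounds as blocks. At step $i$ of a round in $\mathcal I$ we have $\|z_t^{\mathcal I}\|_1=\eta i\bar\delta$, and at least $\ell=\tau_l/2$ steps have $i\ge(\tau_l-1)/2$. Thus \eqref{use} applies with $b=\tau_l-1$ and $a=\bar\delta/2$, and $D_K\ge\bar\delta\Psi(\tau_l-1)/88$.

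For the second term, park one vehicle of weight $(1+\lambda)/4$ at each of two edges, with $\sigma=\bar\Delta$ at edge 1 and $\sigma=-\bar\Delta$ at edge 2. If $\lambda<1$, add two vehicles of weight $(1-\lambda)/4$ with $\sigma=0$, which occupy different edges and swap places in every round. Then $\|\sigma\|\le\bar\Delta\le\bar\delta$. Let $\xi_j$ equal $1$ on edge 1 and $-1$ on edge 2 at the end of round $j$. For $\tau_e\nmid j$ we have $P_j=J+\xi_j\ip{\xi_j}{\cdot}$ in each coordinate. Moreover,
\[
\ip{\xi_j}{\xi_{j-1}}=\lambda,\qquad \ip{\xi_j}{\sigma}\ge\bar\Delta/2 .
\]
In particular, the mixing coefficient is at most $\lambda$.

It follows that $z^{\mathcal I}_{j\tau_l}=a_j\xi_j$ with $a_j\ge0$. If round $j$ lies in $\mathcal I$ and $\tau_e\nmid j$, then $a_j\ge\lambda a_{j-1}+\eta\tau_l\bar\Delta/2$. Since $\sigma\xi_j\ge0$ entrywise, $\|z_t^{\mathcal I}\|_1\ge a_j$ for $j\tau_l\le t<(j+1)\tau_l$.

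Let $k=\lceil B/2\rceil$. By \eqref{B}, we have $k\le B$, $2k\le\tau_e$ and $\lambda^i\ge1-i/B$. Hence
\[
\sum_{i=0}^{k-1}\lambda^i\ge k\Big(1-\frac{k-1}{2B}\Big)\ge\frac{3B}8 .
\]
In each epoch take $\lfloor\tau_e/(2k)\rfloor$ blocks of $2k$ rounds, so that $n\ge T/(4k\tau_l)$. During the last $\ell=k\tau_l$ steps of a block in $\mathcal I$, we have $\|z_t^{\mathcal I}\|_1\ge\frac3{16}\eta B\tau_l\bar\Delta$. Thus \eqref{use} applies with $b=B\tau_l$ and $a=3\bar\Delta/16$, and $D_K\ge\bar\Delta\Psi(B\tau_l)/235$.

The larger of the two lower bounds is at least $\Phi/(88+235)$.
\end{proof}

Theorem~\ref{th2} shows that the errors of $K$ epochs accumulate as $\sqrt K$ once $\gamma T\ge1$, whereas $\sum_kU_k$ grows linearly for equal per-epoch bounds. This includes ordinary federated averaging, where all vehicles share one edge.

The theorem also separates mobile from static traffic. Take $K=1$, $\eta=1/\beta$ and $\bar\Delta=\bar\delta$. For $\lambda=1$ the last construction is static and has $D_1=\Omega(\eta\tau_l\tau_e\bar\delta)$. Every trace with $\lambda\le1/2$ has $D_1=O(\eta\tau_l\sqrt{\tau_e}\,\bar\delta)$. This gain requires no decrease in the edge gradient differences. It comes from the models that vehicles carry between edges.

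\section{Numerical Results}\label{num}

\subsection{Settings}
We evaluate the formulas above and do not run training experiments. As in \cite{chen23}, we take $\tau_l=6$ and $\tau_e=10$. We set $\Delta^{[j]}=\delta$ for $1\le j<\tau_e$, so that \eqref{old} equals $r_H$ with or without the correction of Remark~\ref{rem}.

\subsection{Performance}
Table~\ref{tab} compares the bounds. The earlier bound separates quickly from the worst case as $\eta\beta$ grows.

\begin{table}[ht]
\centering
\caption{Bounds on the worst-case $D_1$, in units of $\eta\delta$}\label{tab}
\begin{tabular}{cccc}
\hline
$\eta\beta$ & Bound of \cite{chen23,chen24} & Upper bound $V(\gamma/2)$ & Lower bound $V(\gamma)/2$\\
\hline
$0.01$ & $21.7$ & $8.05$ & $7.36$\\
$0.1$ & $2975$ & $40.9$ & $25.0$\\
$1$ & $1.15\times10^{18}$ & $58.0$ & $29.5$\\
\hline
\end{tabular}
\end{table}

To relate Theorem~\ref{th2} to vehicle speed, consider four equally loaded edges on a ring. Suppose that in each round a fraction $p\le2/3$ of each edge's weight leaves, half to each neighbor. The handover matrix is symmetric with eigenvalues $1,1-p,1-p,1-2p$. Hence $\lambda=1-p$, and $B$ is of order $\min\{\tau_e,1/p\}$.

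For $\gamma T\ge1$, the edge term of $\Phi$ changes only by a constant factor while $p\le1/\tau_e$. Beyond that point it scales as $p^{-1/2}$ while $p\le\gamma\tau_l$, and as $p^{-1}$ afterwards. The local term does not depend on $p$, so the improvement stops once that term dominates. This agrees qualitatively with the saturation at high speed reported in \cite{chen23}.

\section{Conclusion}\label{concl}
We have determined the worst-case central-cloud difference of HFL with smooth convex losses and full gradients. It is known within a factor of two in terms of the mean gradient differences, and within absolute constants in terms of their root-mean-square versions and the mixing time. The lower bounds range over weights, traces, dimensions and Lipschitz constants, and a particular instance may behave better. They concern the distance between models, and we do not claim that the loss bound in Proposition~\ref{loss} is optimal. The corresponding question for stochastic gradients is not treated here.

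\end{document}
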